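# Multi-Agent Resilient Consensus with Memory Borrowed from Untrusted Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is needed for binary consensus from stochastic trust observations when no trust threshold is known and the malicious agents, possibly a majority, attack intermittently. The $n$ legitimate agents are randomized finite automata without a clock. They form a connected graph, have at most $\Delta$ neighbors each, and may fail with probability $\delta$. They know $n$ and a lower bound $\lambda$ on the trust gap. Constants depend on $\Delta$ only. If the adversary can read the agents' states, then $\log_2(\ln(n/\delta)/\lambda)\pm O(1)$ bits per agent are necessary and sufficient. If it sees every message and every trust observation but not the states, the answer is $\Theta(1+\frac1n\log_2(\ln(1/\delta)/\lambda))$ bits. Both lower bounds hold for every connected legitimate graph of maximum degree at most $\Delta/2$. Thus agents with private states can pool their memory before they know whom to trust. The protocol attaining the second bound uses strongly biased coins and $(n/(\delta\lambda))^{O(1/\lambda)}$ rounds. With $O(\log\log(n/(\delta\lambda)))$ additional bits, fair coins and polynomially many rounds suffice.

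## I. Introduction

We study consensus among agents that receive, with each transmission, a noisy physical indication of whether its sender is legitimate. Methods that use only the transmitted values tolerate a limited number of malicious neighbors [1]. Yemini, Nedić, Goldsmith and Gil [2] showed that trust observations remove this limit when a known threshold separates legitimate from malicious senders. Intermittent attacks destroy such a threshold. Aydın, Akgün, Gil and Nedić [3] therefore compare each neighbor's accumulated trust with that of the most trusted neighbor. Later work treats history-dependent attack rates [4] and recovers the exact average or optimizer [5], [6].

The learning rules of [2]–[4] keep a running sum for every link. When attacks are rare, the gap $\lambda$ between the expected trust values is small, and these sums must cover a large range. Making all $n$ agents correct with probability $1-\delta$ takes counters of order $\log(\ln(n/\delta)/\lambda)$ bits. We ask whether each agent really has to store this evidence. Memory has been studied for consensus without trust observations [7], but we know of no such bounds for the trust model.

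For a single observer, the theorem of Hellman and Cover [8] gives the answer: distinguishing two nearly fair coins whose biases differ by $\lambda$, with error $\delta$, takes $\Theta(\ln(1/\delta)/\lambda)$ states. A network has much more memory than one agent. Using it appears circular, however, since an agent would have to rely on its neighbors in order to learn which of them are reliable.

We show that private states break this circle. Agents connect small registers into loops at random, and most loops may contain malicious agents. Each agent runs a test that almost never removes a legitimate neighbor, whoever controls the loop. The same test removes a malicious neighbor with constant probability when the loop happens to be legitimate. For bounded degree, and with $n$ and $\lambda$ known, our contributions are as follows.

1. Against an adversary that sees all messages and trust observations but not the states, $O(1+\frac1n\log(\ln(1/\delta)/\lambda))$ bits per agent suffice to learn all trusted neighborhoods and reach consensus (Theorem 1(a)). This is a constant whenever $\delta\ge\exp(-\lambda2^n)$.
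2. With $O(\log\log(n/(\delta\lambda)))$ more bits, the protocol needs only fair coins and polynomial time (Theorem 1(b)). For $n\ge\log(1/\lambda)$, this reduces the dependence on the gap from $\log(1/\lambda)$ to $\log\log(1/\lambda)$ bits.
3. The first bound is optimal on every connected legitimate graph whose degrees are at most half the degree bound (Theorem 2).
4. On the same graphs, an adversary that reads states makes borrowing impossible, even from agents with unlimited memory (Theorem 3). Theorem 4 collects the resulting tight bounds.

Several ingredients are borrowed. Cover [9] showed that a trusted clock permits testing with constant memory. Our first test repeats a contest between two unlikely events, an idea of Freivalds [10]. It is closest to an automaton of Gimbert and Oualhadj [11], whose window lengths come from a controller that does not see the coin. We add sparse secret sampling, which keeps the test sound when the controller sees every observation. Our second test secretly checks externally stored data, as in space-bounded interactive proofs [12] and memory checking [13]. The lower bounds use a forest formula [14], which Solan [15] applied to perturbations of stochastic games.

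## II. Consensus with Finite Memory under Attacks

### A. Notation

We write $\log$ for the binary logarithm. Throughout, $n\ge2$, $\Delta\ge2$, $0<\lambda\le1/2$ and $0<\delta\le1/10$. We set
$$R=\frac{n}{\delta\lambda},\qquad \Lambda=\log\frac{\ln(1/\delta)}{\lambda}.$$
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend on $\Delta$ only.

### B. Finite-State Agents in Presence of an Adversary

Agents communicate in synchronous rounds over a static undirected graph. The set $\mathcal L$ of legitimate agents has size $n$ and induces the graph $G_{\mathcal L}$. All other agents are malicious and are controlled by one adversary. Agent $i\in\mathcal L$ has a neighbor set $\mathcal N_i$ with $|\mathcal N_i|\le\Delta$ and one port per neighbor. It does not know which ports lead to $\mathcal N_i^{\mathcal L}=\mathcal N_i\cap\mathcal L$.

An agent with *$b$ bits of memory* has at most $2^b$ states. Its input $x_i\in\{0,1\}$ determines its initial state. Its current state determines its output bit and the message, from a finite alphabet, that it sends on each port. In round $t$ it receives a message and a trust observation $\alpha_{ij}(t)\in[0,1]$ from every $j\in\mathcal N_i$. It then draws its next state from a distribution that depends on its state and on what it received, but not on $t$.

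As in [8], transition probabilities are arbitrary. A protocol *uses fair coins* if each transition is carried out by tossing fair coins one at a time, with the data received in that round readable and all intermediate states counted in $b$.

A *listening* adversary knows the graph, the protocol and the inputs. It sees all messages, including the legitimate messages of the current round, and all past trust observations. An *omniscient* adversary also reads the current states.

**Assumption 1.**

(i) The graph $G_{\mathcal L}$ is connected.

(ii) In each round the adversary uses what it has seen to choose the malicious messages and the joint law of that round's trust observations. For some level $d$, unknown to the agents, this law satisfies
$$\mathbb E\,\alpha_{ij}(t)=d\quad(j\in\mathcal N_i^{\mathcal L}),\qquad \mathbb E\,\alpha_{ij}(t)\le d-\lambda\quad(j\in\mathcal N_i\setminus\mathcal L).$$

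This covers intermittent attackers with different unknown rates, as in [3].

A protocol *solves consensus with error $\delta$* if, with probability at least $1-\delta$, all legitimate outputs are eventually equal to one fixed bit that is the input of some legitimate agent. This must hold for all inputs, placements of malicious neighbors, port numberings, levels $d$ and adversaries. Our protocols depend only on $n,\Delta,\lambda,\delta$. Our lower bounds allow a different automaton for each agent, designed with knowledge of $G_{\mathcal L}$ and $d$.

### C. Trusted Neighborhood Learning with Borrowed Memory

Let $k=2\min\{n-1,\lceil\log R\rceil\}$, and let $Q$ be the least power of two with
$$Q\ge(256\Delta)^{k+2}R.$$
Then $Q=R^{O(1)}$. Each of the two tests below specifies a power of two $H$, and we put $T=4HQ^3$.

An agent has one *cell* per port. A cell is a register that is fed one bit per round and transmits one bit per round on its port. It has a *pointer* in $\mathcal N_i\cup\{\star\}$ that selects what it is fed.

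The agent also runs *trials*, one at a time. A trial has an *accuser* $\ell\in\mathcal N_i$ and an *accused* $j\in\mathcal N_i$, and it may remove $j$ from the trusted set $\widehat{\mathcal N}_i$. It produces a *local bit* in each round. The local bit is $1$ unless the test specifies otherwise.

**Algorithm 1** (for each $i\in\mathcal L$). Initially $\widehat{\mathcal N}_i=\mathcal N_i$, the output is $z_i=x_i$, all registers are zero, all pointers are $\star$, and no trial is running. In every round:

1. Send $z_i$ and the cell's bit on each port. Receive the messages and trust observations.
2. If a trial is running, perform one round of its test.
3. Feed each cell the cell bit received from the neighbor it points to, or the local bit if it points to $\star$.
4. For each cell independently, with probability $1/H$, redraw its pointer uniformly.
5. If not yet stopped, then with probability $1/H$ replace the current trial by a new one, with $(\ell,j)$ uniform in $\mathcal N_i^2$. Next, with probability $1/T$, *stop*: end the current trial and freeze $\widehat{\mathcal N}_i$.
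6. If stopped, replace $z_i$ by the maximum of $z_i$ and the values received from $\widehat{\mathcal N}_i$.

Cells keep running after the agent stops. Both tests use the observations only through
$$y(t)=\frac{\alpha_{i\ell}(t)-\alpha_{ij}(t)}2-\frac\lambda4 .$$
As in [3], this compares two neighbors and does not involve $d$.

**Test A (borrowed clock).** Put
$$K_0=\frac{400\ln^2Q}{\lambda^3},\quad B=\lceil K_0^{1/k}\rceil,\quad K=B^k,\quad a=\frac{16\ln Q}{\lambda K},$$
and let $H$ be the least power of two with $H\ge K(Q^{4+16/\lambda}+2)$. A cell counts the ones it is fed modulo $B$. It transmits $1$ exactly in the round after its counter wraps around. A cell bit $1$ received from the accuser is a *tick*.

The test keeps a sign $\sigma\in\{-1,0,1\}$, initially $0$. In each round, a nonzero sign is kept with probability $\exp(-a(1-\sigma y(t)))$ and is otherwise reset to $0$. Then, if there is a tick:

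- If $\sigma\ne0$, the test reaches the *verdict* $\sigma$, removes $j$ if $\sigma=1$, and is idle for the rest of the trial.
- If $\sigma=0$, it draws a new sign, equal to $1$ with probability $Q^{-4}$ and to $-1$ otherwise.

**Test B (borrowed counter).** Put
$$B=\Big\lceil\frac2k\log\frac{8\ln Q}\lambda\Big\rceil,\qquad m=kB,\qquad r=\lceil12m\ln Q\rceil,$$
and let $H$ be the least power of two with $H\ge rm2^{m+5}/\lambda$. A cell is now a shift register that transmits in round $t+B$ the bit it was fed in round $t$.

The trial is divided into *frames* of $m$ rounds. In a frame, the agent *reads* an $m$-bit integer from the accuser's cell bits and *writes* one through its local bits, least significant bit first. The test consists of $r$ consecutive *runs*:

- In the first frame of a run, the agent writes $2^{m-1}$.
- In the first round $t$ of each later frame, it draws a step $\zeta\in\{-1,1\}$. The probability of $\zeta=1$ is $(1+y(t))/2$, rounded down to $\lceil\log(16/\lambda)\rceil$ binary digits. Using a carry bit, it writes the integer it reads plus $\zeta$, modulo $2^m$.
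- The run is *won* when this sum is $2^m$ and *lost* when it is $-1$.

For each run the agent also draws a uniform position in $\{1,\dots,m\}$. In each frame after the first, it compares the bit read at that position with the bit written there in the previous frame. A mismatch is recorded but does not affect what is written. The agent removes $j$ if all $r$ runs are won and no mismatch was recorded.

## III. Analysis of Consensus with Finite Memory

We use two standard consequences of Hoeffding's lemma. Consider adapted random variables with values in a fixed interval of length one, and let $\mu>0$.

- **(F1)** If their conditional means are at most $-\mu$, the partial sums ever reach $h>0$ with probability at most $e^{-8\mu h}$. For $\pm1$ steps, rescaling gives the bound $e^{-2\mu h}$.
- **(F2)** If their conditional means are at least $\mu$, a sum of $K$ terms is below $\mu K/2$ with probability at most $e^{-\mu^2K/2}$.

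The first is the maximal inequality for the exponential supermartingale with parameter $8\mu$. The second is the Azuma–Hoeffding inequality.

The variable $y(t)$ lies in a fixed interval of length one inside $[-1,1]$. Its conditional mean is at most $-\lambda/4$ if the accused is legitimate. It is at least $\lambda/4$ if the accuser is legitimate and the accused is malicious.

### A. Correctness of a Single Trial

In this subsection and the next, Assumption 1 holds and the adversary is listening.

Fix $i\in\mathcal L$ and a subtree of $G_{\mathcal L}$ with $k/2$ edges that contains $i$. Walking around it gives a closed walk $i=v_0,v_1,\dots,v_k=i$ whose directed edges are distinct. The *loop* of $i$ consists of $k$ distinct cells, where cell $h$ belongs to $v_{h-1}$ and transmits to $v_h$. The loop is *wired* if cell $1$ points to $\star$ and each cell $h\ge2$ points to $v_{h-2}$. The agents do not know this loop. It is used only in the analysis.

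Draw the random choices of Steps 4 and 5 in advance for all agents and rounds, and call them the *schedule*. Conditioning on the schedule preserves Assumption 1 and fixes the start, duration and participants of every trial. A trial of $i$ is *favorable* if:

- its accuser is $v_{k-1}$ and its accused is malicious;
- it lasts at least $H$ rounds;
- the loop is wired during the $H$ rounds before it and during its first $H$ rounds.

We prove two properties of each test, conditionally on the schedule and on the history before the trial.

- **(S)** A trial lasting $D$ rounds removes a legitimate accused with probability at most $(3+D/H)Q^{-4}$.
- **(C)** A favorable trial removes its accused with probability at least $1/4$.

Call the coins that draw and reset signs in Test A, and the positions in Test B, *secret*. Until agent $i$ stops, its messages do not depend on them. Since the adversary is listening, the secret coins of a trial are independent of all messages, observations and steps $\zeta$ during that trial. This is the only use of privacy.

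In Test A, a dishonest clock can choose the intervals on which the accused is judged. The next lemma shows that, with high probability, no interval is unfavorable enough to endanger a legitimate agent.

**Lemma 1.** *Test A satisfies (S) and (C).*

*Proof.* We first show that
$$He^{-\lambda^2K/32}\le He^{-\lambda/a}\le Q^{-4}.\tag{1}$$
Here $\lambda/a=\lambda^2K/(16\ln Q)$, so the first inequality follows from $\ln Q\ge2$. Since $H\le KQ^{5+16/\lambda}$, we have $\ln(HQ^4)\le\ln K+21\ln Q/\lambda$. The function $u\mapsto\lambda^2u/(16\ln Q)-\ln u$ increases for $u\ge K_0$. As $K_0\le Q^4$, its value at $K_0$ is at least $25\ln Q/\lambda-4\ln Q\ge21\ln Q/\lambda$. Since $K\ge K_0$, this proves (1).

A *window* is an interval $I=(t',t'']$ between consecutive ticks of the trial. Write $Y_I=\sum_{t\in I}y(t)$. Condition also on all messages and observations during the trial, which fixes the windows and their sums. If the test has no verdict by the start of $I$, it reaches the verdicts $1$ and $-1$ at the end of $I$ with respective probabilities
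$$\pi_I^+=Q^{-4}e^{-a|I|+aY_I},\qquad \pi_I^-=(1-Q^{-4})e^{-a|I|-aY_I}.$$
In particular,
$$\pi_I^+/\pi_I^-=e^{2aY_I}/(Q^4-1).\tag{2}$$

Suppose the accused is legitimate. Apply (F1) from each of the $D$ starting rounds. Except with probability $De^{-\lambda/a}\le(D/H)Q^{-4}$, every interval of the trial has sum at most $1/(2a)$. In that case (2) gives $\pi_I^+\le3Q^{-4}\pi_I^-$ for every window. Multiply by the probability of having no verdict before $I$, and sum over $I$. The verdict $1$ then has probability at most $3Q^{-4}$, which proves (S).

Now let the trial be favorable. Suppose that from some round on, a cell is fed the indicator of a residue class modulo $p$. From the next round on, it transmits the indicator of a residue class modulo $pB$, whatever its initial counter. Cell $1$ of the wired loop is fed only ones, and $H\ge k$. Hence the ticks in the first $H$ rounds of the trial are exactly $K$ rounds apart. These rounds contain at least $H/K-2\ge Q^{4+16/\lambda}$ windows.

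By (F2) and (1), all these windows satisfy $Y_I\ge\lambda K/8$, except with probability $Q^{-4}$. Then $2aY_I\ge4\ln Q$, so
$$\pi_I^+\ge\pi_I^-\qquad\text{and}\qquad\pi_I^+\ge Q^{-4}e^{-aK}=Q^{-4-16/\lambda}.$$
A verdict is therefore reached in these windows with probability at least $1-1/e$, and it is at least as likely to be $1$ as $-1$. Since $(1-Q^{-4})(1-1/e)/2>1/4$, (C) follows. ∎

In Test B, a dishonest loop can change the counter, but every run in which it does so risks a mismatch.

**Lemma 2.** *Test B satisfies (S) and (C).*

*Proof.* Call a run *faithful* if, in each of its frames after the first, the integer read is the one written in the previous frame. In a faithful run, the counter is the walk with steps $\zeta$ started at $2^{m-1}$.

Suppose the accused is legitimate. The steps then have nonpositive conditional means. Given the past, a run is therefore both faithful and won with probability at most
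$$\frac{2^{m-1}+1}{2^m+1}\le\frac23,$$
by optional stopping. For run $h$, let $X_h=1$ if it is faithful and won, and let $X_h=1-1/m$ otherwise, including when it is never completed. Thus $\mathbb E[X_h\mid\text{past}]\le1-1/(3m)$.

Condition on all messages, observations and steps. Each unfaithful completed run records a mismatch with probability at least $1/m$, independently of the other runs. The conditional probability of removal is therefore at most $\prod_hX_h$. Its expectation is at most $(1-1/(3m))^r\le Q^{-4}$, which proves (S).

In a favorable trial, the loop returns each written bit after exactly $m$ rounds. During the first $H$ rounds the counter thus follows the walk and no mismatch occurs. After rounding, the steps have conditional mean at least $\lambda/8$. For the analysis, continue these walks beyond round $H$ with independent steps of that mean.

Since $2^{m/2}\ge8\ln Q/\lambda$ and $2^{m/2}\ge m$, (F1) bounds the probability of losing a given run by $\exp(-\lambda2^m/8)\le Q^{-m}$. Some run is therefore lost with probability at most $rQ^{-m}\le1/4$.

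By optional stopping, a run takes at most $2^{m+2}/\lambda$ steps in expectation, and hence at most $m2^{m+3}/\lambda$ rounds in expectation. By Markov's inequality, the $r$ runs take more than $H$ rounds with probability at most $1/4$. The accused is thus removed with probability at least $1/2$. ∎

### B. Convergence to Consensus

Favorable trials are rare, but wrong removals are much rarer. The stopping rate $1/T$ lies between these two scales.

**Lemma 3.** *With either test, the following holds with probability at least $1-\delta$: every $i\in\mathcal L$ stops by round $QT$ with $\widehat{\mathcal N}_i=\mathcal N_i^{\mathcal L}$.*

*Proof.* Fix $i$. Its stopping round $\tau$ is geometric with mean $T$, so
$$\mathbb P(\tau\le T/Q)\le1/Q,\qquad\mathbb P(\tau>QT)\le1/Q.$$
The expected number of its trials is $T/H=4Q^3$, and their total duration is at most $\tau$. By (S), it removes a legitimate neighbor with probability at most $4(T/H)Q^{-4}=16/Q$.

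Fix a malicious neighbor $j$. Split the first $T/Q$ rounds into $Q^2$ blocks, each with four quarters of $H$ rounds. Call a block *good* if the choices drawn in advance satisfy two conditions:

- Each cell of the loop redraws its pointer in the first quarter and in no other, and its last draw is the one needed for wiring.
- Agent $i$ is scheduled to start a trial in the third quarter and none in the fourth, and the last such trial has the pair $(v_{k-1},j)$.

We have $1/4\le(1-1/H)^H\le1/e$. A given cell therefore meets the first condition with probability at least $(1-1/e)4^{-3}/(\Delta+1)\ge1/(256\Delta)$. The second condition has probability at least $1/(8\Delta^2)$. These events are independent, within a block and across blocks. Hence each block is good independently with probability at least $1/Q$.

If $\tau>T/Q$, distinct good blocks contain the starts of distinct favorable trials against $j$. Let $Z$ be the number of good blocks. Applying (C) to these trials in order gives
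$$\mathbb P(\tau>T/Q,\ j\text{ is never removed})\le\mathbb E(3/4)^Z\le\Big(1-\frac1{4Q}\Big)^{Q^2}\le\frac1Q .$$
Agent $i$ thus fails with probability at most $(18+\Delta)/Q\le\delta/n$. A union bound completes the proof. ∎

**Theorem 1.** *Suppose Assumption 1 holds and the adversary is listening. Algorithm 1 solves consensus with error $\delta$, with the following resources.*

*(a) With Test A, it uses $O(1+\Lambda/n)$ bits per agent and $R^{O(1/\lambda)}$ rounds.*

*(b) With Test B, it uses fair coins, $O(\log\log R+\Lambda/n)$ bits per agent and $R^{O(1)}$ rounds.*

*The round bounds hold on the same event of probability at least $1-\delta$.*

*Proof.* On the event of Lemma 3, no legitimate agent ever adopts a value from a malicious neighbor. By round $QT+n$, all legitimate outputs equal $\max_{i\in\mathcal L}x_i$, and they never change again.

With either test, a cell needs $O(1+k^{-1}\log(\ln Q/\lambda))$ bits. If $k=2\lceil\log R\rceil$, this is $O(1)$. Otherwise $k\ge n$, and $\log(\ln Q/\lambda)=O(\log n+\Lambda)$ gives $O(1+\Lambda/n)$. The pointers, the trusted set, the pair $(\ell,j)$, the sign and the flags take $O(1)$ bits. For Test A we have $K\le2^kK_0=R^{O(1)}$, so $QT=R^{O(1/\lambda)}$. This proves (a).

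For Test B we have $m=O(\log R)$ and $r=O(\log^2R)$, so $QT=R^{O(1)}$. The position within the frame, the secret position and the run number take $O(\log\log R)$ bits.

It remains to implement the random choices. Uniform choices are made by rejection sampling within the same space. Every other probability used has $O(\log R)$ binary digits. Such a coin is simulated by comparing fair tosses with these digits one at a time, which requires storing only a digit index. This proves (b). ∎

The learned neighborhoods also serve the real-valued dynamics of [2], [3]. Let $n_i=\max\{|\mathcal N_i^{\mathcal L}|+1,\kappa\}$ for a parameter $\kappa>0$. The nominal dynamics give weight $1/n_i$ to each legitimate neighbor and the remaining weight to agent $i$ itself.

**Corollary 1.** *In the setting of Theorem 1, give each agent an additional real register $x_i(t)$, which is not used for learning. With probability at least $1-\delta$, the agents can make all these registers converge to the nominal consensus value $\sum_in_ix_i(0)/\sum_in_i$.*

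*Proof.* Each agent also sends $x_i(t)$ and announces whether it has stopped. In a round in which $i$ announces this, it adds $(x_j(t)-x_i(t))/n_i$ to its register for every $j\in\widehat{\mathcal N}_i$ that does so too, computing $n_i$ from $\widehat{\mathcal N}_i$. Messages sent before stopping still do not depend on secret coins, so Lemma 3 applies.

On its event, every edge in use is legitimate and is used in both directions. Hence $\sum_in_ix_i(t)$ is invariant. Once all agents have stopped, the update matrix is the nominal one, which is stochastic and primitive. The registers converge to a common value, and the invariant identifies it. ∎

### C. Lower Bounds on Memory

The lower bounds use independent Bernoulli observations, with mean $(1+\lambda)/2$ for legitimate senders and $(1-\lambda)/2$ for malicious ones. The latter is an intermittent attacker that attacks with probability $2\lambda/(1+\lambda)$ and then receives trust $0$. Exchanging the two laws changes the probability of either outcome by a factor of at most $(1+\lambda)/(1-\lambda)\le e^{3\lambda}$.

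We first record how far such a change can move the long-run behavior of a finite chain.

**Lemma 4.** *Let $P$ and $P'$ be transition matrices on $S$ states with $\theta^{-1}P\le P'\le\theta P$ entrywise. For any initial state and any set $A$ of states,*
$$\mathbb P'(A\text{ is visited infinitely often})\le\theta^{2S}\,\mathbb P(A\text{ is visited infinitely often}).$$

*Proof.* The chains have the same recurrent classes. Let $A^*$ be the union of those that meet $A$. Almost surely, the event occurs exactly when the first recurrent state visited lies in $A^*$. This settles the case of a recurrent initial state.

For a transient initial state, we use the forest formula [14, Ch. 6, Lemma 3.3]. Let $\mathcal G$ be the set of maps $g$, from transient states to states, that have no cycles. Let $\mathcal G^*$ contain those whose iteration takes the initial state into $A^*$. The probability in question equals
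$$\frac{\sum_{g\in\mathcal G^*}\prod_sP(s,g(s))}{\sum_{g\in\mathcal G}\prod_sP(s,g(s))},$$
where $s$ ranges over the transient states. Replacing $P$ by $P'$ changes each product by a factor of at most $\theta^S$. ∎

Malicious agents that merely run the protocol turn the whole network into a finite chain. This limits what pooling can achieve.

**Theorem 2.** *Let $G_{\mathcal L}$ be connected with maximum degree at most $\Delta/2$. If a protocol with $b$ bits per agent solves consensus with error $\delta$ against listening adversaries, then*
$$4^{bn}\ge\frac{\ln(1/\delta)}{24\,n\Delta\lambda}.$$

*Proof.* Form a network on $\mathcal L\times\{0,1\}$ in which $(u,c)$ and $(v,c')$ are adjacent whenever $u$ and $v$ are adjacent in $G_{\mathcal L}$. Node $(u,c)$ runs the automaton of $u$ with input $c$.

For $\omega\in\{0,1\}^{\mathcal L}$, declare the nodes $(u,\omega_u)$ legitimate. They induce a copy of $G_{\mathcal L}$. The other nodes are malicious and simulate their own observations with the Bernoulli laws above. For every $\omega$, the joint state is a Markov chain on the same set of at most $4^{bn}$ states, with the same initial state. A round contains at most $2n\Delta$ observations. Lemma 4 therefore compares any two choices of $\omega$ with the factor
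$$\Gamma=\exp(12\,n\Delta\lambda\,4^{bn}).$$

Fix $u\ne v$. For $\omega\equiv0$, node $(u,0)$ outputs $1$ infinitely often with probability at most $\delta$. For $\omega\equiv1$, node $(v,1)$ outputs $0$ infinitely often with probability at most $\delta$. Now choose $\omega$ with $\omega_u=0$ and $\omega_v=1$. Both nodes are legitimate, and they settle on different values with probability at least $1-2\Gamma\delta$. Hence $\Gamma\ge(1-\delta)/(2\delta)\ge\delta^{-1/2}$. Taking logarithms gives the claim. ∎

In particular, on these graphs no finite-state protocol has error zero, and none works for all positive gaps.

For the omniscient adversary, we view each agent as a game between its legitimate and its malicious neighbors. Any strategy by which the legitimate neighbors protect the agent can also be used by the adversary to isolate it.

**Theorem 3.** *Let $G_{\mathcal L}$ be connected with maximum degree at most $\Delta/2$. Suppose a protocol solves consensus with error $\delta$ against omniscient adversaries. If $n'\ge2$ legitimate agents have at most $S$ states each, then*
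$$S\ge\frac{\ln(n'/\delta)}{24\,\Delta\lambda},$$
*even if all other agents have unlimited memory.*

*Proof.* Let $U$ be the set of these $n'$ agents, and put $\Gamma=e^{6\Delta\lambda S}$. Give each $u\in U$ two sets of ports, $\Pi_u^0$ and $\Pi_u^1$, each indexed by its neighbors in $G_{\mathcal L}$. In *configuration $c$*, the ports $\Pi_u^c$ lead to those neighbors, and the others lead to malicious agents adjacent only to $u$. Configurations can be chosen separately for different agents.

*Step 1: the game.* For $u\in U$ and an input $x$, consider the following game on the states of $u$. In each round both players see the state. Player 0 chooses the messages arriving on $\Pi_u^0$. Player 1 sees them and chooses those arriving on $\Pi_u^1$. The observations are then drawn as in configuration $0$, and the automaton moves. Player 0 wins if the output is eventually always $x$.

This is a finite turn-based stochastic parity game. In such games, both players have deterministic positional strategies that are optimal from every position against all randomized history-dependent strategies [16]. Let $\varphi_{u,x}$ and $\psi_{u,x}$ be such strategies for Players 0 and 1. Let $w_{u,x}(s)$ be Player 0's optimal winning probability from state $s$. Call $(u,x)$ *firm* if this value at the initial state for input $x$ is at least $1-1/(4\Gamma)$.

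*Step 2: a firm agent can be isolated.* Let $(u,x)$ be firm. Fix $\varphi_{u,x}$, but draw the observations as in configuration $1$. By [16], Player 1 has a positional best reply. With both strategies fixed, the two configurations give Markov chains on at most $S$ states whose transition probabilities differ by a factor of at most $e^{3\Delta\lambda}$. By Lemma 4, Player 0 loses in configuration $1$ with probability at most $\Gamma/(4\Gamma)=1/4$.

In configuration $1$, the ports $\Pi_u^0$ belong to the adversary. It can play $\varphi_{u,x}$ because it reads the state of $u$. The rest of the network acts as a randomized strategy of Player 1. So the adversary makes $u$ settle on its own input $x$ with probability at least $3/4$, whatever the other agents do.

If $(u,0)$ and $(v,1)$ were firm for some $u\ne v$, attacking both would cause disagreement with probability at least $1/2>\delta$. Consequently there is a bit $x$ such that $(u,x)$ is firm for at most one $u\in U$.

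*Step 3: the remaining risks accumulate.* Give all legitimate agents this input $x$, and use configuration $0$ throughout $U$. The adversary plays $\psi_{u,x}$ at every $u\in U$. Let $s_u(t)$ be the state of $u$, and put
$$M(t)=\prod_{u\in U}w_{u,x}(s_u(t)).$$
By optimality of $\psi_{u,x}$, the conditional expectation of each factor does not increase, whatever the legitimate messages are. Given the past and the messages of a round, the agents move independently. Hence $M$ is a supermartingale, with initial value at most $(1-1/(4\Gamma))^{n'-1}$.

Let $E_u$ be the event that $u$ settles on $x$. Its conditional probability given the history up to time $t$ is at most $w_{u,x}(s_u(t))$. By Lévy's zero–one law, $M(t)\to1$ almost surely on $\bigcap_uE_u$. Correctness of the protocol and Fatou's lemma give
$$1-\delta\le\mathbb P\Big(\bigcap_{u\in U}E_u\Big)\le\exp\Big(-\frac{n'-1}{4\Gamma}\Big).$$
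Therefore
$$\Gamma\ge\frac{(n'-1)(1-\delta)}{4\delta}\ge\frac{n'}{9\delta}\ge\Big(\frac{n'}\delta\Big)^{1/4},$$
where the last step uses $n'/\delta\ge20$. Taking logarithms gives the claim. ∎

### D. Memory Complexity of Consensus

Let $b_{\rm lis}$ and $b_{\rm omn}$ be the least numbers of bits per agent with which consensus on $G_{\mathcal L}$ can be solved with error $\delta$ against listening and omniscient adversaries, respectively. Arbitrary transition probabilities are allowed in both cases. We can now state the main result.

**Theorem 4.** *Suppose Assumption 1 holds and $G_{\mathcal L}$ has maximum degree at most $\Delta/2$. Then*
$$b_{\rm lis}=\Theta\Big(1+\frac1n\log\frac{\ln(1/\delta)}\lambda\Big),\qquad b_{\rm omn}=\log\frac{\ln(n/\delta)}\lambda\pm O(1).$$

*Proof.* Theorem 2 gives $b_{\rm lis}\ge\Lambda/(2n)-O(1)$. Also $b_{\rm lis}\ge1$, since an agent must be able to output both bits. Together with Theorem 1(a), this proves the first formula. Theorem 3 with $n'=n$ gives the lower bound on $b_{\rm omn}$.

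For the upper bound, we use an ordinary sequential test. Put $h=\lceil(2/\lambda)\ln(n\Delta^2/\delta)\rceil$. Each agent goes through all pairs $(\ell,j)\in\mathcal N_i^2$ in turn. For each pair it runs a $\pm1$ walk from $0$, stepping up with probability $(1+y(t))/2$, until the walk reaches $\pm h$. It removes $j$ if the walk ends at $h$. Every walk ends almost surely, since each step is upward with probability at least $3/16$.

By (F1), a walk removes a legitimate accused with probability at most $e^{-\lambda h/2}$. A walk with a legitimate accuser spares a malicious accused with at most the same probability. These bounds hold against an omniscient adversary, and every agent has a legitimate neighbor. All trusted sets are therefore correct with probability at least $1-n\Delta^2e^{-\lambda h/2}\ge1-\delta$. Each agent then follows Step 6 of Algorithm 1. The protocol has $O(h)$ states, as required. ∎

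## IV. Conclusion

We characterized the memory needed for threshold-free, trust-based binary consensus on networks of bounded degree, given the network size and a lower bound on the trust gap. When states are exposed, the memory of other agents does not help, and a local sequential test is optimal up to an additive constant. When states are private, the required memory can be divided among all legitimate agents, even if every message and trust observation is public and most neighbors are malicious.

Two questions remain open. We do not know whether the $\log\log R$ term in Theorem 1(b) is necessary for fair coins, or whether the memory bound of Theorem 1(a) can be attained in time polynomial in $1/\lambda$. We have also not optimized the dependence on $\Delta$.
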